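# Smoothed Estimating Equations and Faster Rates for Nonparametric Instrumental Variables Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear instrumental variables quantile regression, smoothness of the error density given the instrument reduces mean squared error, but only at second order. We show that the same smoothness changes the minimax rate when the structural function is nonparametric. Let the function have $s$ derivatives, let the degree of ill-posedness be $a$, and let the conditional error distribution function have $r$ derivatives near the quantile of interest. We impose an endogeneity condition that holds for first stages with additive, ordinary smooth noise. The minimax rate is then the familiar $n^{-s/(2s+2a+1)}$ only when $r\le s+a$. For larger $r$, it is the slower of $n^{-(r-a)/(2r+1)}$ and $n^{-s/(2s+2a-1)}$. Local smoothness thus removes up to one degree of ill-posedness, and full independence of error and instrument would remove no more. One estimator attains the rate for every $r$: among the functions that approximately solve the usual estimating equations, it selects the one whose residuals have the smoothest density.

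## 1. Introduction

Econometric models often pair a moment condition with a smoothness assumption on the error distribution. The moment condition identifies the parameter, and the smoothness is treated as a regularity condition. Kaplan and Sun (2017) show that it is worth more than that in linear instrumental variables quantile regression (IV-QR). If the error has a smooth density given the instruments, then smoothed estimating equations (SEE) give a second-order reduction in mean squared error. They point to nonparametric IV-QR as the next step.

We ask what their smoothness assumption is worth in the nonparametric model
$$
Y=g_0(X)+U,\qquad P(U<0\mid Z)=q. \tag{1}
$$
When $g_0$ has $s$ derivatives and the degree of ill-posedness is $a$, the benchmark $L^2$ rate is $n^{-s/(2s+2a+1)}$. Horowitz and Lee (2007) give conditions under which it is minimax optimal. One would therefore expect another second-order gain. We find instead that the rate itself can improve.

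There are four results. First, suppose that the distribution function of $U$ given $Z$ has $r$ derivatives near zero, and that $X$ moves with $U$ in the sense of Assumption 4 below. With $r^*=a+s(2a+1)/(2a-1)$, the minimax rate is
$$
\epsilon_n(r)=\begin{cases} n^{-s/(2s+2a+1)}, & r\le s+a,\\ n^{-(r-a)/(2r+1)}, & s+a\le r\le r^*,\\ n^{-s/(2s+2a-1)}, & r\ge r^*.\end{cases} \tag{2}
$$
Second, the last rate cannot be improved even if $U$ is independent of $Z$ and has a known distribution. One quantile restriction plus local smoothness is therefore as good as independence, in terms of rates. Third, both conditions are needed: if either is dropped, the benchmark rate is again optimal. Fourth, our estimator does not use $r$, and it retains the benchmark rate when either condition fails.

The mechanism is as follows. A high-frequency error in the structural function leaves a ripple in the distribution of the residual given $Z$. The usual estimating equations look for this ripple as $Z$ varies. When $X$ moves with $U$, the ripple also appears as the residual varies, and passing from the distribution function to the density multiplies it by its frequency. A smooth error density cannot contain such a ripple, so the error is easier to detect.

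The IV-QR model is due to Chernozhukov and Hansen (2005). Nonparametric estimation is studied by Chernozhukov, Imbens, and Newey (2007), Horowitz and Lee (2007), Chen and Pouzo (2012), and Gagliardini and Scaillet (2012). The benchmark rate coincides with the minimax rate for mean IV regression (Hall and Horowitz, 2005; Chen and Reiss, 2011). More recently, Feng et al. (2026) smooth the indicator in a nonparametric estimator, and Ai, Chen, and Wu (2026) derive minimax testing rates. For exogenous linear quantile regression, Fernandes, Guerre, and Horta (2021) obtain second-order gains from smoothing.

The closest work imposes full independence. Poirier (2017) studies efficiency in parametric models. Dunker et al. (2014) and Dunker (2021) give nonparametric rates under source conditions, and their linearized operator contains the derivative of the joint density in the outcome, which also drives our result. We do not assume independence. We are not aware of an earlier result in which smoothness of the error density improves the rate in (1).

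Section 2 defines the estimator, and Section 3 gives its rate. Section 4 verifies the assumptions for a class of first stages, and Section 5 gives matching lower bounds. All proofs are in the appendix.

## 2. Smoothed Estimating Equations

### 2.1 Setup

We observe $n$ independent copies $(Y_j,X_j,Z_j)$ from (1), with $q\in(0,1)$. To avoid boundary effects, $X$ and $Z$ take values in the circle $\mathbb T=\mathbb R/\mathbb Z$. Let $e_k(x)=e^{2\pi\mathrm ikx}$ and $\langle k\rangle=\max(1,|k|)$, and let $\phi[k]$ be the $k$th Fourier coefficient of $\phi$. The Sobolev norms are
$$
\|\phi\|_t^2=\sum_k\langle k\rangle^{2t}|\phi[k]|^2,\qquad \|\phi\|=\|\phi\|_0 .
$$
We write $\|\cdot\|_\infty$ for the supremum norm and $|\cdot|$ for the Euclidean norm. The parameter space is $\mathcal G=\{g:\mathbb T\to\mathbb R:\|g\|_s\le L\}$. Throughout,
$$
a>1/2,\qquad s>\max(a,1)+3/2 .
$$

Let $U_j(g)=Y_j-g(X_j)$. The usual estimating equations with $2K+1$ instruments are
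$$
A_K(g)=\Big(\frac1n\sum_{j=1}^n e_{-k}(Z_j)\,[1\{U_j(g)<0\}-q]\Big)_{|k|\le K}.
$$
Let $\mathcal K_n$ be the set of powers of two between $\log n$ and $n$. The functions that pass a chi-square-type test at all these scales form the set
$$
\hat{\mathcal G}=\{g\in\mathcal G:\ |A_K(g)|^2\le K/n\ \text{ for all }K\in\mathcal K_n\}.
$$

Kaplan and Sun (2017) replace $1\{U<0\}$ by $G(-U/h)$, where $G'$ is a kernel of order $r$. If $F_{U|Z}$ has $r$ bounded derivatives, their bias calculation gives
$$
E\big[G((w-U)/h)-1\{U<w\}\mid Z\big]=O(h^r)
$$
at $w=0$. The same calculation applies at every threshold $w$ near zero, although (1) restricts only one quantile. Taking a Fourier transform in $w$ suggests that oscillating functions of $U$ with frequency above $1/h$ have conditional mean close to zero. We use these as additional estimating equations.

Rescale $Y$ so that the relevant neighborhood of zero is $I=(-1/2,1/2)$. Fix a smooth function $b$ with compact support in $I$, with $0\le b\le1$ and $b=1$ on $[-1/4,1/4]$. Define
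$$
\psi_\ell(u)=b(u)e_{-\ell}(u),\qquad J_0=\lceil n^{1/(2s+2a+1)}\rceil,\qquad J=\lceil n^{1/(2s+2a-1)}\rceil .
$$
For a constant $\Lambda\geq1$, let $B(g)$ be the vector with coordinates
$$
B_{\ell k}(g)=|\ell|^{a-1}\,\frac1n\sum_{j=1}^n e_{-k}(Z_j)\,\psi_\ell(U_j(g)),\qquad 1\le|\ell|\le J,\quad |k|\le\Lambda|\ell| .
$$
For a vector $v$ with these indices, $v_{>R}$ keeps the coordinates with $|\ell|>R$ and sets the others to zero. The cutoff $R$ plays the role of $1/h$.

The estimator is any pair $(\hat g,\hat R)$ that minimizes, to within $1/n$,
$$
|B(g)_{>R}|^2+R^{2a+1}/n\qquad\text{over }g\in\hat{\mathcal G},\ R\in\{1,\dots,J_0\}. \tag{3}
$$
We set $\hat g=0$ if $\hat{\mathcal G}$ is empty. The first term measures the roughness of the residual density. The second is the order of the variance incurred by estimating the first $R$ frequencies of $g_0$ from the quantile restriction alone. Selection by a variance penalty follows Barron, Birgé, and Massart (1999). Choosing a simple member of a multiscale acceptance region is in the spirit of Davies and Kovac (2001).

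### 2.2 Comparison with other estimators

*Smoothing the indicator.* Consider the design
$$
X=Z+\rho U+\eta\pmod 1, \tag{4}
$$
where $Z$ is uniform, the variables $Z$, $U$, $\eta$ are independent, $f_U$ is bounded, continuous, and positive, and
$$
|E\,e_m(\eta)|\asymp\langle m\rangle^{-a}. \tag{5}
$$
For example, $\eta$ may be gamma with shape $a$, or Laplace when $a=2$. For a smooth function $\psi$, the derivative of $E[e_{-m}(Z)\psi(Y-g(X))]$ at $g_0$ in the direction $e_m$ is
$$
-E\,e_m(\eta)\cdot E[\psi'(U)\,e_m(\rho U)].
$$
If $\psi(u)=G(-u/h)-q$, the second factor is at most $\|f_U\|_\infty\int|G'|$ in modulus, whatever the bandwidth. Smoothing the indicator therefore does not make the equations less ill-posed. If $\psi=\psi_\ell$, with $\ell$ the integer nearest to $\rho m$ and $\rho\ne0$, the second factor is of order $|m|$. Since $|\psi_\ell|\le1$, the variance stays bounded.

*Residuals as instruments.* In the last calculation, $e_{-m}(Z)\psi_\ell(U)$ acts like $e_{-m}(Z+\rho U)$, and $Z+\rho U$ predicts $X$ better than $Z$ does. Hausman, Newey, and Taylor (1987) use residuals as instruments under covariance restrictions. Here smoothness alone makes this approximately valid at high frequencies.

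*Control functions.* If a form such as (4) were known, one could use a control function as in Newey, Powell, and Vella (1999). Neither our estimator nor our general assumptions use a first-stage equation.

## 3. Convergence Rate of the Estimator

Define
$$
Q(\delta)(z)=f_Z(z)\big[P(U<\delta(X)\mid Z=z)-q\big],\qquad \mathcal T\phi(u,z)=f_{U,Z}(u,z)\,E[\phi(X)\mid U=u,Z=z].
$$
For a function $v$ on $I\times\mathbb T$, let $\|v\|_{[t]}$ be its norm in the Sobolev space $H^t(I\times\mathbb T)$. Let $v[\ell,k]=\iint v(u,z)e_{-\ell}(u)e_{-k}(z)\,du\,dz$. Smoothness in $u$ alone is measured by
$$
\|v\|_{u,t}^2=\sum_{\ell,k}\langle\ell\rangle^{2t}|v[\ell,k]|^2 .
$$
Below, $M\ge1$ and $r\geq1$ are constants, and $\phi$ ranges over $H^1(\mathbb T)$.

**Assumption 1.** The data are iid from (1) with $g_0\in\mathcal G$. The densities $f_{U,Z}$ and $f_{X,U}$ exist, $f_Z\le M$, and $f_{X,U}\le M$.

**Assumption 2.** There is a linear operator $T$ such that:

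(i) $\|\phi\|_{-a}\le M\|T\phi\|$ and $\|T\phi\|_a\le M\|\phi\|$;

(ii) $\|Q(\delta)-T\delta\|\le M\|\delta\|_{C^1}\|\delta\|$ whenever $\|\delta\|_{C^1}\le1/M$;

(iii) $\|g-g_0\|^2\le M\|Q(g-g_0)\|_{-1}$ for all $g\in\mathcal G$.

**Assumption 3.** $\|b f_{U,Z}\|_{u,r-1}\le M$.

**Assumption 4.** (i) $\|\mathcal T\phi\|_{[t]}\le M\|\phi\|_{t-a}$ for $0\le t\le a+1$. (ii) $\|\phi\|\le M\|b\,\mathcal T\phi\|_{u,a}$.

Assumptions 1 and 2 are of a standard type. In regular cases, $T\phi=\mathcal T\phi(0,\cdot)$. Assumption 2(i) is a link condition as in Chen and Reiss (2011), and it defines the degree of ill-posedness. Assumption 2(ii) limits nonlinearity, as in Chen et al. (2014). Assumption 2(iii) is a global identification condition; by Lemma 4, it holds automatically near $g_0$.

Assumption 3 is a Sobolev version of the smoothness in Assumption 3 of Kaplan and Sun (2017). It holds if $f_{U|Z}(\cdot\mid z)$ has $r-1$ uniformly bounded derivatives on $I$. It allows heteroskedasticity and places no restriction outside $I$.

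Assumption 4(i) says that $\mathcal T$, like $T$, smooths by $a$ derivatives. Assumption 4(ii) is the endogeneity condition. It says that $a$ derivatives *in $u$* undo the smoothing, so that a rough function of $X$ leaves a trace as $U$ varies. This is a substantive restriction. It fails if the joint density of $(X,U,Z)$ has $\lceil a\rceil$ bounded derivatives in $u$, because the operator in 4(ii) is then compact. The gain thus comes from errors that are smooth given $Z$ but less smooth given $(X,Z)$.

**Theorem 1.** *There is a constant $\Lambda_0$, depending only on $a$, $M$, and $b$, such that the following hold for every fixed $\Lambda\ge\Lambda_0$.*

*(i) Under Assumptions 1 and 2, $\|\hat g-g_0\|=O_p(n^{-s/(2s+2a+1)})$.*

*(ii) Under Assumptions 1–4, $\|\hat g-g_0\|=O_p(\epsilon_n(r))$.*

*Each bound is uniform over the distributions that satisfy its assumptions.*

Since (3) does not involve $r$, adaptation to $r$ costs nothing in the rate.

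The regimes in (2) reflect four sources of error. Frequencies below $R$ are estimated from the quantile restriction, with error $R^{a+1/2}/\sqrt n$. Frequencies between $R$ and $J$ are estimated from the new equations, with bias $R^{a-r}$ and noise $J^{a-1/2}/\sqrt n$. Higher frequencies contribute $J^{-s}$. Balancing the first two terms gives the middle rate in (2), and balancing the last two gives the final rate.

## 4. Example: Additive First-Stage Noise

The assumptions hold for nonlinear first stages and heteroskedastic errors.

**Proposition 2.** *Let Assumption 1 hold with $X=\Theta(Z,U)+\eta\pmod 1$, where $\eta$ is independent of $(Z,U)$ and satisfies (5). For $|u|\le1/2$, suppose that $\Theta$ and $f_{U,Z}$ are infinitely differentiable, that $f_{U,Z}>0$, and that $\Theta(\cdot,u)$ is a diffeomorphism of $\mathbb T$. Fix $r$. For $M$ large enough:*

*(i) Assumptions 2(i–ii), 3, and 4(i) hold.*

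*(ii) Assumption 4(ii) holds if $\partial_u\Theta(z,0)\ne0$ for all $z$. It fails if $\Theta$ does not depend on $u$.*

*(iii) Assumption 2(iii) holds if $L$ is small enough. It also holds in design (4) if $|\rho|\sup_{g\in\mathcal G}\|g'\|_\infty\le1/4$.*

In design (4), Assumption 4(ii) is therefore equivalent to $\rho\ne0$.

As an illustration, let $\eta$ be exponential, so that $a=1$, and let $s=3$. The benchmark rate is $n^{-1/3}$. An error density with four derivatives gives $n^{-4/11}$. One with nine derivatives gives $n^{-3/7}$, which is the rate of Stone (1982) for regression without endogeneity.

When $1/2<a<1$ and $r\ge r^*$, the rate is faster than Stone's. His lower bound does not apply here, since the error density given $(X,Z)$ is not regular.

## 5. Minimax Lower Bounds

Say that $\tau_n$ is a *lower rate* for a class $\mathcal P$ if, for some $c>0$,
$$
\liminf_{n\to\infty}\ \inf_{\tilde g}\ \sup_{P\in\mathcal P}P\big(\|\tilde g-g_0\|\ge c\,\tau_n\big)\ge1/2,
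$$
where the infimum is over all estimators. Let $\mathcal P_{\rm ind}$ be the set of distributions in which $U$ is independent of $Z$ and has the standard logistic distribution, shifted to have $q$-quantile zero.

**Theorem 3.** *Fix $q$, $a$, $s$, $r$, and $L$, and let $M$ be large enough.*

*(i) $\epsilon_n(r)$ is a lower rate for the class defined by Assumptions 1–4.*

*(ii) $n^{-s/(2s+2a-1)}$ is a lower rate for the members of $\mathcal P_{\rm ind}$ that satisfy Assumptions 1–4.*

*(iii) $n^{-s/(2s+2a+1)}$ is a lower rate for the members of $\mathcal P_{\rm ind}$ that satisfy Assumptions 1–3 and 4(i).*

Theorems 1(ii) and 3(i) establish (2) as the minimax rate. In particular, Assumption 4 gives no improvement unless $r>s+a$. By part (ii), independence adds nothing to the rate once $r\ge r^*$. By part (iii), neither smoothness nor independence improves the minimax rate without Assumption 4(ii).

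## 6. Conclusion

In nonparametric IV-QR, smoothness of the error density supplies estimating equations that can be more informative at high frequencies than the quantile restriction itself. We have determined the resulting minimax rate and given an estimator that attains it without knowing how smooth the density is.

Our analysis covers a scalar regressor on the circle and polynomial ill-posedness, which excludes Gaussian first-stage noise. The estimator takes $s$, $a$, $L$, and a sufficiently large $\Lambda$ as given. We have not studied the computation of (3) or its finite-sample performance.

## A. Appendix of Proofs

The positive constants $C$ and $c$ may change from line to line. They depend only on fixed quantities, and $O_p$ and $o_p$ are uniform over the class considered. Probabilities are outer probabilities where necessary. Let $\Pi_K$ be the projection onto the span of $\{e_k:|k|\le K\}$.

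For $g\in\mathcal G$, write $\delta=g-g_0$. Since $\|\delta\|_s\le2L$, the Sobolev interpolation inequalities give
$$
\begin{aligned}
\|\delta\|^{1+a/s}&\le C\|\delta\|_{-a}, &\|\delta\|_\infty&\le C\|\delta\|^{1-1/(2s)},\\
\|\delta\|_1&\le C\|\delta\|^{1-1/s}, &\|\delta\|_{C^1}&\le C\|\delta\|^{1-3/(2s)}.
\end{aligned}\tag{A.1}
$$
By Young's inequality, for every $\gamma>0$,
$$
J^{-1}\|\delta\|_1\le\gamma\|\delta\|+C_\gamma J^{-s}. \tag{A.2}
$$

### Proof of Theorem 1(i)

**Lemma 4.** *Under Assumption 2(i–ii), there is $c_1>0$ such that, whenever $\|\delta\|\le c_1$,*
$$
\|\delta\|^{1+a/s}\le C\big(\|\Pi_KQ(\delta)\|+K^{-a}\|\delta\|\big)\ \text{ for all }K\ge1,\qquad \|\delta\|^2\le C\|Q(\delta)\|_{-1}.
$$

*Proof.* By (A.1) and Assumption 2(i–ii),
$$
\|\delta\|^{1+a/s}\le C\|T\delta\|\le C\big(\|\Pi_KQ(\delta)\|+\|\delta\|^{2-3/(2s)}+K^{-a}\|\delta\|\big).
$$
Since $s>a+3/2$, the middle term can be absorbed into the left side when $\|\delta\|$ is small. This proves the first claim.

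For $\delta\neq0$, take $K=\lceil C'\|\delta\|^{-1/s}\rceil$ with $C'$ large, so that the last term is also absorbed. Then
$$
\|Q(\delta)\|_{-1}\ge K^{-1}\|\Pi_KQ(\delta)\|\ge c\|\delta\|^{1+(a+1)/s}\ge c\|\delta\|^2. \qquad\square
$$

Theorem 1(i) follows from the next lemma.

**Lemma 5.** *Under Assumptions 1 and 2, with probability tending to one, $g_0\in\hat{\mathcal G}$ and every $g\in\hat{\mathcal G}$ satisfies*
$$
\|\Pi_KQ(\delta)\|\le C\sqrt{K/n}\ \text{ for all }K\in\mathcal K_n,\qquad \|\delta\|\le CJ_0^{-s}.
$$

*Proof.* Let $\varepsilon_j=1\{U_j<0\}-q$, so that $E(\varepsilon_j\mid Z_j)=0$. Then
$$
n|A_K(g_0)|^2=\frac1n\sum_{j,j'}\varepsilon_j\varepsilon_{j'}\sum_{|k|\le K}e_k(Z_j-Z_{j'}).
$$
Its mean is $(2K+1)q(1-q)\le3K/4$. The diagonal part has variance at most $(2K+1)^2/n$. The off-diagonal part has variance at most $2M(2K+1)$. By Chebyshev's inequality,
$$
P(g_0\notin\hat{\mathcal G})\le C\sum_{K\in\mathcal K_n}(n^{-1}+K^{-1})\to0 .
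$$

Next let $V_K=n\sup_{g\in\mathcal G}|A_K(g)-EA_K(g)|$. The set $\mathcal G$ is bounded in $C^2$, so its sup-norm entropy at radius $t$ is at most $Ct^{-1/2}$. Since $f_{X,U}\le M$, the indicators $1\{y<g(x)\}$ have $L^2(P)$ bracketing entropy at most $C/t$. Multiplication by a fixed sine or cosine preserves this bound.

For a bounded class with a finite bracketing integral, the supremum of the normalized empirical process has a bounded second moment (van der Vaart and Wellner, 1996, Theorems 2.14.2 and 2.14.5). Summing over the $2K+1$ coordinates gives $EV_K\le C\sqrt{nK}$.

Bousquet's (2002) inequality concerns the supremum $V$ of sums of $n$ iid centered terms, each bounded by $b_0$ and with variance at most $\sigma^2$. It states that
$$
P\Big(V\ge EV+\sqrt{2x(n\sigma^2+2b_0EV)}+b_0x/3\Big)\le e^{-x}.
$$
Write $V_K$ as a supremum over $g$ and unit vectors. Then $b_0\le C\sqrt K$, and $\sigma^2\le M$ by Parseval's identity. Taking $x=\log K$ gives $P(V_K>C\sqrt{nK})\le1/K$, and these probabilities sum to $o(1)$ over $\mathcal K_n$. Since $|EA_K(g)|=\|\Pi_KQ(\delta)\|$, the first bound follows.

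Finally take $K\in\mathcal K_n$ with $J_0\le K<2J_0$. By Assumption 2(iii) and $|Q(\delta)|\le M$,
$$
\|\delta\|^2\le C\big(\sqrt{K/n}+1/K\big)\to0 .
$$
Lemma 4 now gives $\|\delta\|^{1+a/s}\le C(J_0^{-s-a}+J_0^{-a}\|\delta\|)$, and hence $\|\delta\|\le CJ_0^{-s}$. $\square$

### Proof of Theorem 1(ii)

By part (i), we may assume $r>s+a$. Write $\epsilon=\epsilon_n(r)$, and note that $J^{-s}\le\epsilon$ and $J^{2a-1}/n\le CJ^{-2s}$.

*The Jacobian.* For $\nu\ge1$, define the vector $D_\nu\phi$, indexed like $B$, by
$$
(D_\nu\phi)_{\ell k}=|\ell|^{a-1}E\big[\phi(X)\psi_\ell^{(\nu)}(U)e_{-k}(Z)\big]
=|\ell|^{a-1}\sum_{p=0}^\nu\binom\nu p(-2\pi\mathrm i\ell)^{\nu-p}\,(b^{(p)}\mathcal T\phi)[\ell,k].
$$
Let $\hat D_\nu\phi$ be its sample analog. Since $b^{(p)}$ has compact support in $I$, Assumption 4(i) gives
$$
\sum_{\ell,k}(\langle\ell\rangle+|k|)^{2t}\,\big|(b^{(p)}\mathcal T\phi)[\ell,k]\big|^2\le C\|\phi\|_{t-a}^2,\qquad0\le t\le a+1. \tag{A.3}
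$$
Taking $t=a$ yields
$$
|D_\nu\phi|\le CJ^{\nu-1}\|\phi\|. \tag{A.4}
$$

**Lemma 6.** *There are constants $\Lambda_0$ and $R_0$ such that, if $\Lambda\ge\Lambda_0$, $R_0\le R\le J$, and $K\ge\Lambda R$, then*
$$
\|\phi\|\le C\big(R^a\|\Pi_KT\phi\|+|(D_1\phi)_{>R}|+J^{-1}\|\phi\|_1\big).
$$

*Proof.* Let $v=b\,\mathcal T\phi$. Assumption 4(ii) gives $\|\phi\|^2\le M^2\sum\langle\ell\rangle^{2a}|v[\ell,k]|^2$. We split this sum into four parts. The constants below do not depend on $\Lambda$.

- For $|\ell|\le R$, use (A.3) with $t=0$ and Assumption 2(i). This part is at most
$$
CR^{2a}\|T\phi\|^2\le CR^{2a}\|\Pi_KT\phi\|^2+C\Lambda^{-2a}\|\phi\|^2 .
$$
- For $|\ell|>J$, (A.3) with $t=a+1$ gives the bound $CJ^{-2}\|\phi\|_1^2$.
- For $R<|\ell|\le J$ and $|k|>\Lambda|\ell|$, (A.3) with $t=a$ gives the bound $C\Lambda^{-2a}\|\phi\|^2$.
- For the remaining indices,
$$
2\pi|\ell|^a|v[\ell,k]|\le|(D_1\phi)_{\ell k}|+R^{-1}|\ell|^a|(b'\mathcal T\phi)[\ell,k]| .
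$$
This part is at most $|(D_1\phi)_{>R}|^2+CR^{-2}\|\phi\|^2$.

For large $\Lambda_0$ and $R_0$, the multiples of $\|\phi\|^2$ can be absorbed into the left side. $\square$

*Stochastic expansion.* Define
$$
\beta=EB(g_0),\qquad \xi=B(g_0)-\beta,\qquad d=B(g)-B(g_0),\qquad \Delta=\|\delta\|+\epsilon .
$$
The vector $\xi$ has of order $J^2$ coordinates, so its norm is too large to be used directly. The next lemma shows that only a small part of it matters.

**Lemma 7.** *For any nonrandom $R$, uniformly over $g\in\hat{\mathcal G}$,*
$$
|d+D_1\delta|=o_p(\Delta),\qquad \langle d,\xi_{>R}\rangle=O_p(\epsilon\Delta).
$$

*Proof.* By Lemma 5 and (A.1), with probability tending to one, $J\|\delta\|_\infty\le CJJ_0^{-2}\le n^{-c}$. Since $\|\psi_\ell^{(\nu)}\|_\infty\le C|\ell|^\nu$, Taylor's theorem with a large fixed order $\bar\nu$ gives
$$
d=\sum_{\nu=1}^{\bar\nu}\frac{(-1)^\nu}{\nu!}\hat D_\nu(\delta^\nu)+O(n^{-1}). \tag{A.5}
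$$

Let $\omega_m=(1+m^2/J^2)^{-1}$ and
$$
|\phi|_J^2=\sum_m\omega_m^{-1}|\phi[m]|^2=\|\phi\|^2+\|\phi'\|^2/(2\pi J)^2 .
$$
By (A.2),
$$
J^{\nu-1}|\delta^\nu|_J\le C(J\|\delta\|_\infty)^{\nu-1}\Delta. \tag{A.6}
$$
For any continuous linear map $\mathcal L$ on $H^1(\mathbb T)$, the Cauchy–Schwarz inequality gives
$$
|\mathcal L\phi|\le|\phi|_J\Big(\sum_m\omega_m|\mathcal Le_m|^2\Big)^{1/2}. \tag{A.7}
$$
We apply (A.7) twice, each time with Markov's inequality and $\sum_m\omega_m\le CJ$.

First, summing coordinate variances gives $E|(\hat D_\nu-D_\nu)e_m|^2\le CJ^{2a+2\nu}/n$ and $E|\xi|^2\le CJ^{2a}/n$. Hence, uniformly in $\phi$,
$$
|(\hat D_\nu-D_\nu)\phi|=O_p(J^{2-s})\,J^{\nu-1}|\phi|_J,\qquad |\xi|=O_p(J^{1/2-s}). \tag{A.8}
$$
Together with (A.4)–(A.6), this proves the first claim.

Second, $f_{U,Z}=\mathcal T1$ is bounded on $I\times\mathbb T$, by Assumption 4(i) and Sobolev embedding. By Parseval's identity, every nonrandom vector $v$ satisfies
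$$
E|\langle v,\xi_{>R}\rangle|^2\le Cn^{-1}\sum_{\ell,k}|\ell|^{2a-2}|v_{\ell k}|^2 .
$$
Take $v=D_\nu e_m$. Apply (A.3) with $t=a$ if $a\ge1$, and with $t=2a-1$ if $a<1$. This gives
$$
E|\langle D_\nu e_m,\xi_{>R}\rangle|^2\le\frac{CJ^{2(\nu-1)}}{n}\times\begin{cases}J^{2a-2},&a\ge1,\\ \langle m\rangle^{2a-2},&1/2<a<1.\end{cases}
$$
In both cases, the $\omega_m$-weighted sum is at most $CJ^{2(\nu-1)}J^{2a-1}/n$. Therefore, uniformly in $\phi$,
$$
\langle D_\nu\phi,\xi_{>R}\rangle=O_p(J^{-s})\,J^{\nu-1}|\phi|_J .
$$
By (A.8), the same bound holds with $\hat D_\nu-D_\nu$ in place of $D_\nu$, because $J^{5/2-2s}\le J^{-s}$. Substituting in (A.5) and using (A.6) proves the second claim. $\square$

*The basic inequality.* Let $R_*$ be the least integer with $R_*^{2a+1}\ge n\epsilon^2$. Then $n^{1/(2r+1)}\le R_*\le J_0$. Since $\beta_{\ell k}=|\ell|^{a-1}(bf_{U,Z})[\ell,k]$, Assumption 3 gives
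$$
|\beta_{>R_*}|\le MR_*^{a-r}\le M\epsilon .
$$

Now take $g=\hat g$, and set $\bar R=\max(\hat R,R_*)$ and $\lambda^2=\bar R^{2a+1}/n$. On the event in Lemma 5, the pair $(g_0,R_*)$ is feasible in (3). Thus
$$
|B(\hat g)_{>\bar R}|^2+\lambda^2\le|B(g_0)_{>R_*}|^2+C\epsilon^2 .
$$
Let $\xi^\circ=\xi_{>R_*}-\xi_{>\bar R}$. Expanding $B(\hat g)=\beta+\xi+d$ gives
$$
|d_{>\bar R}|^2+\lambda^2\le C\big(\epsilon^2+\epsilon|d|+|\xi^\circ|^2+|d|\,|\xi^\circ|+|\langle d,\xi_{>R_*}\rangle|\big).
$$
Moreover,
$$
|\xi^\circ|^2\le\lambda^2\cdot n\sum_{|\ell|>R_*}\sum_{|k|\le\Lambda|\ell|}|\ell|^{-2a-1}|\xi_{\ell k}|^2 .
$$
The factor multiplying $\lambda^2$ has mean at most $C/R_*$, so $|\xi^\circ|=o_p(\lambda)$. Lemma 7 and (A.4) give $|d|=O_p(\Delta)$. Hence
$$
|d_{>\bar R}|^2+\lambda^2=O_p(\epsilon\Delta)+o_p(\Delta^2). \tag{A.9}
$$

Choose $K\in\mathcal K_n$ with $\Lambda\bar R\le K<2\Lambda\bar R$. By Lemma 5, Assumption 2(ii), and (A.1),
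$$
\bar R^a\|\Pi_KT\delta\|\le C\lambda+CJ_0^{a+3/2-s}\|\delta\|=C\lambda+o(\Delta).
$$
Lemmas 6 and 7, together with (A.2) for small $\gamma$, now give
$$
\Delta\le C\big(\lambda+|d_{>\bar R}|+\epsilon\big)+o_p(\Delta).
$$
Combining this with (A.9) yields $\Delta^2=O_p(\epsilon\Delta)+o_p(\Delta^2)$. Therefore $\Delta=O_p(\epsilon)$. $\square$

### Proof of Proposition 2

The following lemma is also used for the lower bounds.

**Lemma 8.** *Let (1) hold. Suppose $X=\Xi(U,Z,\eta)$, where $(U,Z,\eta)$ has density $p(u,z,\eta)$ with respect to $du\,dz\,P_\eta(d\eta)$ for a probability measure $P_\eta$. Suppose that $p$, $|\partial_up|$, and $|\partial_u\Xi|$ are bounded by $C_1$ for $u\in I$, and that $\int|\phi(\Xi(0,z,\eta))|^2dz\le C_1\|\phi\|^2$ for every $\eta$. Then Assumption 2(ii) holds, with a constant depending only on $C_1$, for*
$$
T\phi(z)=\int\phi(\Xi(0,z,\eta))\,p(0,z,\eta)\,P_\eta(d\eta).
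$$

*Proof.* Fix $(z,\eta)$ and let $\delta_0=\delta(\Xi(0,z,\eta))$. If $\|\delta\|_{C^1}$ is small, the function $u-\delta(\Xi(u,z,\eta))$ is increasing on $I$ and has the sign of $u$ outside $I$. Its unique zero $u^*$ satisfies
$$
|u^*-\delta_0|\le C_1\|\delta'\|_\infty|u^*|,\qquad\text{and so}\qquad |u^*|\le2|\delta_0| .
$$
It follows that
$$
\Big|\int_0^{u^*}p(u,z,\eta)\,du-p(0,z,\eta)\delta_0\Big|\le C\|\delta\|_{C^1}|\delta_0| .
$$
Since $Q(\delta)(z)=\iint_0^{u^*}p\,du\,P_\eta(d\eta)$, Minkowski's inequality completes the proof. $\square$

Let $S\phi(y)=E\phi(y+\eta)$. By (5), $\|S\phi\|_t\asymp\|\phi\|_{t-a}$ for every $t$. In the setting of the proposition,
$$
\mathcal T\phi(u,z)=f_{U,Z}(u,z)\,(S\phi)(\Theta(z,u)),\qquad T\phi=\mathcal T\phi(0,\cdot).
$$

*Part (i).* Smooth diffeomorphisms and multiplication by smooth positive functions preserve Sobolev norms up to constants. Apply this to the maps $(u,z)\mapsto(u,\Theta(z,u))$ and $\Theta(\cdot,0)$ to obtain Assumptions 4(i) and 2(i). Lemma 8 gives Assumption 2(ii), and Assumption 3 is immediate.

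*Part (ii).* By compactness, there are $u_0\le1/4$ and $c>0$ with the following property. For every $z$, $\Theta(z,\cdot)$ maps $(-u_0,u_0)$ diffeomorphically, with uniform bounds, onto an arc containing the arc $\Gamma_z$ of radius $c$ about $\Theta(z,0)$. Hence
$$
\|b\,\mathcal T\phi\|_{u,a}^2\ge c'\int\|S\phi\|_{H^a(\Gamma_z)}^2\,dz .
$$
Cover $\mathbb T$ by finitely many open arcs of radius $c/2$. Each lies in $\Gamma_z$ for a set of $z$ of positive measure. The right side is therefore at least a constant times $\|S\phi\|_a^2\asymp\|\phi\|^2$.

If $\Theta$ does not depend on $u$, then $\|b\,\mathcal Te_m\|_{u,a}\le C\langle m\rangle^{-a}\to0$, so Assumption 4(ii) fails.

*Part (iii).* For small $L$, apply Lemma 4 with the constants for $L=1$.

In design (4), let $\chi_\delta$ be the inverse of $x\mapsto x-\rho\delta(x)$, which exists because $|\rho|\,\|\delta'\|_\infty\le1/2$. The event $U<\delta(X)$ equals the event $U<\delta(\chi_\delta(Z+\eta))$. Thus
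$$
Q(\delta)=S\big[F_U(\delta\circ\chi_\delta)-q\big].
$$
Since $S$ is injective and $F_U$ is strictly increasing, $Q(\delta)=0$ only if $\delta=0$. The set $\mathcal G$ is compact in $C^1$, and $Q$ is continuous there. So $\|Q(\delta)\|_{-1}$ is bounded away from zero on $\|\delta\|\ge c_1$. Lemma 4 covers $\|\delta\|\le c_1$. $\square$

### Proof of Theorem 3

*The base distribution.* Let $f$ be the shifted logistic density. It satisfies $|f^{(\nu)}(w+t)|\le Cf(w)$ for $|t|\le1$. Let $P_0$ be design (4) with $g_0=0$, $f_U=f$, and $\eta$ gamma with shape $a$.

For parts (i) and (ii), take $\rho>0$ small enough for Proposition 2(iii). For part (iii), take $\rho=0$. By Proposition 2, $P_0$ satisfies the required assumptions with some constant $M_0$. Denote its operators by $Q_0$, $T_0$, and $\mathcal T_0$.

Let $N\to\infty$, and let $\tau\le c_0N^{-s}$ with $c_0\le\min(1,2^{-s}L)$. For $\theta\in\{-1,1\}^N$, set
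$$
g(x)=g_\theta(x)=\tau\sqrt{2/N}\sum_{m=1}^{N}\theta_m\cos(2\pi(N+m)x).
$$
Then $g\in\mathcal G$, and
$$
\|g^{(p)}\|\le C\tau N^p,\qquad \|g^{(p)}\|_\infty\le C\tau N^{p+1/2},\qquad \tau N^{3/2}\le N^{-a}. \tag{A.10}
$$
All bounds below are uniform in $\theta$ and $c_0$. We will reweight $P_0$ slightly so that $g$ becomes the structural function.

*The residual under $P_0$.* Let $W=Y-g(X)$, and let $\chi$ be the inverse of $x\mapsto x-\rho g(x)$. Then $X=\chi(Z+\rho W+\eta)$. Given $(Z,\eta)$, the density of $W$ at $w$ is $\mu(w,Z+\rho w+\eta)$, where
$$
\mu(w,y)=\frac{f(w+g(x))}{1-\rho g'(x)}\bigg|_{x=\chi(y)} .
$$
The density of $(W,Z)$ is therefore $f_g(w,z)=S[\mu(w,\cdot)](z+\rho w)$.

We claim that, for every integer $\nu\ge0$ and real $\sigma\ge0$,
$$
\big\|\partial_w^\nu[\mu(w,\cdot)-f(w)]\big\|_\sigma\le Cf(w)\,\tau N^{\sigma+1}. \tag{A.11}
$$
For $\sigma=0$, this follows from the mean value theorem. For an integer $\sigma\ge1$, use $\partial_y=(1-\rho g')^{-1}\partial_x$. By induction, $\partial_y^\sigma\partial_w^\nu\mu$ is a finite sum of terms bounded by
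$$
Cf(w)\prod_{l=1}^p|g^{(n_l)}(x)|,\qquad p\ge1,\quad n_l\ge1,\quad \sum_l(n_l-1)\le\sigma .
$$
By (A.10), the first factor has $L^2$ norm at most $C\tau N^{n_1}$, and each other factor has supremum at most $CN^{n_l-1}$. This proves (A.11) for integers, and interpolation gives the general case.

Taylor expansion and $\chi(y)-y=\rho g(\chi(y))$ also give
$$
\big\|\mu(w,\cdot)-f(w)-f'(w)g-\rho f(w)g'\big\|\le Cf(w)\big(\|g\|_\infty\|g\|+\rho\|g\|_{C^1}\|g'\|+\rho\|g\|_\infty\|g''\|\big).
$$
By (A.10), the right side is at most $Cf(w)\tau N^{-a}(1+\rho N)$. Since $\|Sg^{(p)}\|\le C\tau N^{p-a}$,
$$
\|f_g(w,\cdot)-f(w)\|\le Cf(w)\,\tau N^{-a}(1+\rho N). \tag{A.12}
$$
Similarly, Assumption 2(ii) for $P_0$ and $T_0g=f(0)Sg$ give
$$
\|Q_0(g)\|\le C\tau N^{-a}. \tag{A.13}
$$

The shear $(w,z)\mapsto(w,z+\rho w)$ is a smooth diffeomorphism. Hence, for any function $v(w,y)$ and any $t\ge0$,
$$
\big\|S[v(w,\cdot)](z+\rho w)\big\|_{[t]}\le C\max_{\nu\le\lceil t\rceil}\sup_{w\in I}\|\partial_w^\nu v(w,\cdot)\|_{t-a}. \tag{A.14}
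$$
With (A.11), this yields
$$
\|f_g-f\|_{[t]}\le C\tau N^{\max(t-a,0)+1}. \tag{A.15}
$$

*Two reweightings.* We use one of two target densities for $(W,Z)$:
$$
\text{(a)}\quad f^\dagger(w,z)=f(w),\qquad\qquad\text{(b)}\quad f^\dagger(w,z)=f_g(w,z)-\frac{f'(w)}{f(0)}\,Q_0(g)(z).
$$
Choice (a) restores independence, while (b) restores only the quantile restriction. In case (b), we further require $\tau\le c_0N^{-\bar s}$, where $\bar s=\max(s,r-a)$.

Since $Q_0(g)=\int_{-\infty}^0(f_g-f)\,dw$, both choices satisfy $\int f^\dagger dw=1$ and $\int_{-\infty}^0f^\dagger dw=q$ for every $z$. Let $\kappa=f^\dagger/f_g$.

By (A.11) with $\sigma=1$, we have $\|Q_0(g)\|_{a+1}\le C\tau N^2\to0$. Now use (A.11) with $\sigma\in(3/2,s-1)$ and Sobolev embedding. These show that $\kappa\to1$ uniformly on $\mathbb R\times\mathbb T$ and in $C^1(I\times\mathbb T)$. By (A.15), also $\kappa\to1$ in the Banach algebra $H^{a+1}(I\times\mathbb T)$.

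For large $N$, define the probability measure $dP_g=\kappa(W,Z)\,dP_0$. Under $P_g$, the pair $(W,Z)$ has density $f^\dagger$. So (1) holds with $g_0=g$ and $U=W$. In case (a), $P_g\in\mathcal P_{\rm ind}$.

*Assumptions 1 and 3.* Under $P_0$, $X$ is uniform and independent of $Y$, so $(X,W)$ has a bounded density. Since $\kappa$ is bounded and $Z$ remains uniform, Assumption 1 holds under $P_g$. Assumption 3 is immediate in case (a). In case (b), it follows from (A.13) and from (A.15) with $t=r-1$.

*Assumptions 2(i) and 4.* Let $\tilde\phi=\phi\circ\chi$. Under $P_g$,
$$
\mathcal T\phi(w,z)=\kappa(w,z)\,S[\mu(w,\cdot)\tilde\phi](z+\rho w),\qquad T\phi=\mathcal T\phi(0,\cdot).
$$
We use three facts.

1. For $-a\le\sigma\le1$, $\|\tilde\phi\|_\sigma\asymp\|\phi\|_\sigma$. For $\sigma=1$, this is the chain rule. For $\sigma=-a$, consider the adjoint map $v\mapsto(1-\rho g')\,v\circ\chi^{-1}$. It is an isomorphism of $H^a$ with uniform bounds, because $\|g'\|_a\to0$ and the derivatives of $\chi^{\pm1}$ up to order $\lceil a\rceil$ are bounded by (A.10). Interpolation gives the other values of $\sigma$.
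2. Let $a'=\max(a,1)$. Then $\|v\tilde\phi\|_\sigma\le C\|v\|_{a'}\|\tilde\phi\|_\sigma$ for $|\sigma|\le a'$. This follows from the algebra property, duality, and interpolation.
3. Multiplication by $\kappa-1$ has operator norm $o(1)$ on $H^t(I\times\mathbb T)$ for $0\le t\le a+1$, by interpolation between the endpoints. By the trace theorem, the same holds for $\kappa(0,\cdot)-1$ on $L^2(\mathbb T)$ and $H^a(\mathbb T)$.

Combine these facts with (A.11), (A.14), and $\tau N^{a'+1}\to0$. We obtain
$$
\begin{aligned}
\|\mathcal T\phi-\mathcal T_0\tilde\phi\|_{[t]}&=o(1)\|\phi\|_{t-a},&&0\le t\le a+1,\\
\|T\phi-T_0\tilde\phi\|_t&=o(1)\|\phi\|_{t-a},&&t\in\{0,a\}.
\end{aligned}
$$
Assumptions 2(i) and 4(i) therefore pass from $P_0$ to $P_g$, with a fixed larger constant. So does Assumption 4(ii) when $\rho>0$.

*Assumption 2(ii–iii).* Lemma 8 applies with $\Xi=\chi(z+\rho w+\eta)$ and $p=\kappa(w,z)\mu(w,z+\rho w+\eta)$. This gives 2(ii).

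Now let $\bar g\in\mathcal G$. If $\|\bar g-g\|\le c_1$, Lemma 4 gives 2(iii). Otherwise, the bound $|Q(\bar g-g)-Q_0(\bar g)|\le\|\kappa-1\|_\infty$ gives, for large $N$,
$$
\|Q(\bar g-g)\|_{-1}\ge\|\bar g\|^2/M_0-o(1)\ge\|\bar g-g\|^2/(2M_0).
$$
Hence all the $P_g$ belong to the required class, for one fixed $M$.

*Information bound.* We have
$$
\mathrm{KL}(P_g\,\|\,P_0)\le E_0(\kappa-1)^2=\iint\frac{(f^\dagger-f_g)^2}{f_g}\,dw\,dz .
$$
By (A.12), this is at most $C\tau^2N^{-2a}(1+\rho N)^2$ in case (a). By (A.13), it is at most $C\tau^2N^{-2a}$ in case (b). Consider the following three choices.

| Target | $\rho$ | $N$ | $\tau$ |
|---|---|---|---|
| (a) | $>0$ | $\lceil n^{1/(2s+2a-1)}\rceil$ | $c_0N^{-s}$ |
| (a) | $0$ | $\lceil n^{1/(2s+2a+1)}\rceil$ | $c_0N^{-s}$ |
| (b) | $>0$ | $\lceil n^{1/(2\bar s+2a+1)}\rceil$ | $c_0N^{-\bar s}$ |

In each row, $n\,\mathrm{KL}(P_g\,\|\,P_0)\le Cc_0^2N$.

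By the Varshamov–Gilbert lemma (Tsybakov, 2009, Chapter 2), there are at least $2^{N/8}$ sign vectors that differ pairwise in at least $N/8$ coordinates. The corresponding functions $g_\theta$ are at least $\tau/\sqrt2$ apart. By Fano's inequality, every estimator $\tilde g$ satisfies
$$
\max_\theta P_{g_\theta}\big(\|\tilde g-g_\theta\|\ge\tau/3\big)\ge1-\frac{Cc_0^2N+\log2}{(N/8)\log2}\ge\frac12
$$
for small $c_0$ and large $n$.

The first row proves part (ii), and the second proves part (iii). Since
$$
\epsilon_n(r)=\max\big\{n^{-\bar s/(2\bar s+2a+1)},\ n^{-s/(2s+2a-1)}\big\},
$$
the first and third rows together prove part (i). $\square$
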